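\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{\bf Tight Trade-offs between Top-$k$ Costs in \\ Deterministic Truthful Constrained Two-Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Two facilities must be placed at distinct candidate locations on a line. Each of $n$ agents has a private position and public approvals, and pays her distance to the farthest facility she approves. Lotfi and Voudouris gave a strategyproof mechanism with ratios $11$ and $5$ for the social and the max cost. They asked whether this can be improved, and what happens for the sum of the $k$ largest costs. For deterministic mechanisms and $n$ a multiple of $4$, we show that any max cost ratio below $5$ forces a social cost ratio of at least $n-1$. More generally, we determine exactly which ratios can be achieved simultaneously for all top-$k$ costs with $k\le n/3$, and we determine the best accompanying social cost ratio up to an additive $1$. When every agent approves one facility, we determine the exact trade-off between all $n$ objectives.
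\end{abstract}

\section{Introduction}\label{sec:intro}
An instance of our problem has a set $N$ of $n$ {\em agents}, two facilities $F_1$ and $F_2$, and a finite set $C\subset\mathbb{R}$ of at least two {\em candidate locations}. Agent $i$ has a private position $x_i\in\mathbb{R}$, and is publicly known to approve one or both facilities. We write $N_j$ for the agents that approve $F_j$, and let
$$A=N_1\setminus N_2,\qquad B=N_2\setminus N_1,\qquad D=N_1\cap N_2.$$
Instances with $D=\varnothing$ are called {\em singleton}. We write $d(x,y)=|x-y|$, and identify agents with their positions when measuring distances.

A {\em solution} is a pair $\by=(y_1,y_2)\in C^2$ with $y_1\neq y_2$. It gives agent $i$ the {\em max-variant cost}
$$\cost_i(\by)=\max_{j:\,i\in N_j}d(i,y_j).$$
For $k\in[n]$, the {\em top-$k$ cost} of $\by$ is
$$\Top_k(\by)=\max_{Q\subseteq N:\,|Q|=k}\ \sum_{i\in Q}\cost_i(\by).$$
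The two extremes are the {\em max cost} $\MC=\Top_1$ and the {\em social cost} $\SC=\Top_n$.

A {\em mechanism} $M$ maps each instance to a solution $\bw=(w_1,w_2)$. All mechanisms in this paper are deterministic. We say that $M$ is {\em strategyproof} if no agent can ever lower her cost by reporting a false position. For a given $n$, let $\rho_k(M)$ be the supremum of $\Top_k(\bw)/\min_\by\Top_k(\by)$ over all instances with $n$ agents, where $0/0=1$ and $x/0=\infty$ for $x>0$. We ask which of these {\em approximation ratios} a single strategyproof mechanism can achieve at the same time.

The problem is due to \citet{zhao}, who proved a lower bound of $3$ for both the social and the max cost, and upper bounds of $2n+1$ and $9$. \citet{lv} then designed {\sc Conditional-Median}, which has $\rho_n\le 11$ and $\rho_1\le 5$. They left open whether better simultaneous guarantees exist, and proposed studying the top-$k$ costs. Recently, \citet{kv} proved a lower bound of $7$ for the social cost in the {\em sum-variant}, where an agent pays her total distance to the facilities she approves. Their instances are singleton, so the bound holds here as well. For the max cost, we know of no published lower bound above $3$, even for mechanisms that must also approximate the social cost.

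\subsection*{Our contribution}
We show that the trade-off between these objectives is governed by one integer. For $\ell\ge1$, let
$$\varphi_k(\ell)=3+\frac{2\min\{k,\ell-1\}}{k},$$
and suppose that $n$ is a multiple of $4$. Our main result (Theorem~\ref{thm:main}) is that every strategyproof mechanism $M$ admits an integer $\ell\le\lceil n/6\rceil$ such that
$$\rho_k(M)\ge\max\Big\{\varphi_k(\ell),\frac{2k}{\ell}\Big\}\ \text{ for all }k\le \frac n3,
\qquad\text{and}\qquad
\rho_n(M)\ge\max\Big\{7,\frac n\ell-1\Big\}.$$
Nothing else, such as anonymity, is assumed about $M$. Conversely, for each such $\ell$, we construct one strategyproof mechanism that meets all the bounds for $k\le n/3$ exactly and has social cost ratio at most $\max\{7,n/\ell\}$. This has two notable consequences.
\begin{itemize}
\item The bound of $5$ of Lotfi and Voudouris cannot be improved unless the social cost ratio is at least $n-1$. At that point the guarantee jumps, since ratio $3$ for the max cost is compatible with ratio $\max\{7,n\}$ for the social cost. Their bound of $11$ can be lowered to $7$ while keeping the $5$.
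\item For a single $k\le n/3$, the best ratio for the top-$k$ cost is exactly $4-1/k$ if $k$ is odd, and exactly $4$ if $k$ is even. It rises to at least $5$ if the social cost ratio must be below $n/k-1$.
\end{itemize}
These results appear in Section~\ref{sec:results}. In Section~\ref{sec:singleton}, we show that for singleton instances the same mechanisms give the exact trade-off between all $n$ objectives, with no additive gap.

\subsection*{Other related work}
Approximate mechanism design without money originates with \citet{pt}. For one facility with candidate locations, the best deterministic ratio is $3$ for both the social cost \citep{feldman} and the max cost \citep{tang}. For two facilities in the sum-variant, \citet{kvz} obtained ratios $7$ and $3$ for these objectives, using separate mechanisms. \citet{han} studied the simultaneous approximation of top-$k$ costs without incentives, and \citet{chan} and \citet{hastings} studied norm objectives for one unconstrained facility with strategic agents.

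We build on several earlier ideas. The case distinction of our mechanism, and the placement of $F_1$ in its first case, come from {\sc Conditional-Median}. Letting the candidates around the first facility decide between the leftmost and the rightmost agent for the second is an idea of \citet{kvz}; we apply it to arbitrary ranks. Choosing the two candidates closest to a median of $D$ goes back to \citet{zhao}. Lemma~\ref{lem:range} is a fragment of the structure of strategyproof rules found by \citet{moulin}. Lemma~\ref{lem:contest} and Theorem~\ref{thm:seven} adapt the four-agent lower bound of \citet{kv}. Our new lower bound is Theorem~\ref{thm:lower}.

\subsection*{Some useful notation and observations}
A point $z$ {\em ranks} the candidates by increasing distance, breaking ties to the left. Let $t(z)$ be its first candidate, and $P(z)$ the set of its first two; these two are consecutive in $C$. The points that rank $y'$ above $y$ form a half-line, which gives the following.
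\begin{itemize}
\item[(O1)] Let $z$ lie (weakly) between $x_i$ and $z'$. If $z$ ranks $y$ above $y'$ and $z'$ ranks $y'$ above $y$, then $d(i,y)\le d(i,y')$.
\end{itemize}
The {\em median} of a set $G$ of agents is its $\lceil|G|/2\rceil$-th agent from the left. Agent $i$ is {\em behind $z$ with respect to $o$} if $d(i,o)=d(i,z)+d(z,o)$. For any $o$, at least half of $G$ is behind the median of $G$. The triangle inequality gives the following.
\begin{itemize}
\item[(O2)] Let $d(z,w)\le d(z,o)=r$. Every agent has $d(i,w)\le d(i,o)+2r$. Every agent behind $z$ with respect to $o$ has $d(i,w)\le d(i,o)$ and $d(i,o)\ge r$.
\end{itemize}
Finally, for integers $1\le h\le h'$, let
$$\psi_k(h,h')=\frac{\min\{k,h'-h\}+\min\{k,h'\}}{h}.$$
The numerator is the top-$k$ cost when $h'-h$ agents pay $2$, another $h$ agents pay $1$, and the rest pay $0$. The function is non-increasing in $h$, and non-decreasing in $h'$ and $k$. It is at most $2k/h$, with equality if $k\le h'-h$. It is also at most $2h'/h-1$, with equality if $k\ge h'$.

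\section{Results}\label{sec:results}
We begin with the mechanism, which has an integer parameter $\ell\ge1$. Name the facilities so that $|A|\ge|B|$.
\begin{itemize}
\item {\bf (Case 1)} Suppose that $|A|\ge|D|$. Let $m_1$ be the median of $A$, and set $w_1=t(m_1)$. Let $q$ be the candidate that $w_1$ ranks second. List the positions of $N_2$ as $z_1,z_2,\dots$, from left to right if $q<w_1$, and from right to left otherwise. Let $\mu=\lceil|N_2|/2\rceil$ and $\lambda=\min\{\ell,\mu\}$. The {\em pivot} $z$ is the point closest to $w_1$ in the closed interval with endpoints $z_\lambda$ and $z_\mu$. Let $w_2$ be the candidate of $C\setminus\{w_1\}$ that $z$ ranks highest. If $N_2=\varnothing$, set $w_2=q$.
\item {\bf (Case 2)} Suppose that $|A|<|D|$. Let $m_1$ be the median of $N_1$, and $m_{12}$ the median of $D$. Set $w_1=t(m_1)$, and let $w_2$ be the member of $P(m_{12})$ that is {\em farther} from $w_1$.
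\end{itemize}
We call this mechanism {\sc Tilted-Median}, and denote it by $M_\ell$.

\begin{theorem}\label{thm:sp}
$M_\ell$ is strategyproof for every $\ell\ge1$.
\end{theorem}

\begin{proof}
The case is selected using public information. Suppose that a misreport of agent $i$ moves a median, or moves the pivot while $w_1$ is fixed, from $z$ to $z'$. Then $z$ lies between $x_i$ and $z'$. Indeed, if $x_i<z$, the misreport cannot reduce the number of reports in $[z,\infty)$, so $z'\ge z$; the case $x_i>z$ is symmetric.

In (Case 1), the agents of $A$ care only about $w_1$, and by (O1) they cannot bring it closer. The agents of $N_2$ have no influence on $w_1$ or $q$, and by (O1) they cannot bring $w_2$ closer.

In (Case 2), the reports of $B$ are ignored, and by (O1) no agent of $N_1$ can bring $w_1$ closer. This leaves the agents $i\in D$. Since $P(m_{12})$ consists of consecutive candidates, its member other than $w_2$ lies between $w_1$ and $w_2$. Hence,
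$$\cost_i(\bw)=\max\Big\{d(i,w_1),\ \max_{y\in P(m_{12})}d(i,y)\Big\}.$$
If a misreport of $i$ changes the pair from $P$ to $P'$, then (O1) gives $d(i,y)\le d(i,y')$ for all $y\in P\setminus P'$ and $y'\in P'\setminus P$. So neither of the two terms can decrease.
\end{proof}

For the upper bounds, fix any solution $\bo=(o_1,o_2)$, and write $e_i=\cost_i(\bo)$ and $e(G)=\sum_{i\in G}e_i$. The next lemma charges the loss of a set $U_j$ of agents to a set $H_j$ of agents whose cost in $\bo$ is already high. Its proof uses the standard threshold formula for the sum of the $k$ largest entries of a vector \citep{ot}.

\begin{lemma}\label{lem:charge}
For $j\in[2]$, let $r_j\ge0$, and let $H_j\ne\varnothing$ and $U_j$ be disjoint sets of agents with $e_i\ge r_j$ for all $i\in H_j$. Let $\Psi_j=\psi_k(|H_j|,|H_j|+|U_j|)$.
\begin{itemize}
\item[(a)] If $H_1\cap H_2=\varnothing$ and $\cost_i(\bw)\le e_i+2r_1\ind{i\in U_1}+2r_2\ind{i\in U_2}$ for all $i$, then
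$$\Top_k(\bw)\le\max\big\{\varphi_k(|U_1\cap U_2|+1),\ \Psi_1,\ \Psi_2\big\}\cdot\Top_k(\bo).$$
This also holds when $H_2=U_2=\varnothing$, with $\Psi_2$ omitted.
\item[(b)] If $\cost_i(\bw)\le e_i+2\max\{r_1,\,r_2\ind{i\in U_2}\}$ for all $i$, then
$$\Top_k(\bw)\le\max\big\{3,\ 1+2k/|H_1|,\ \Psi_2\big\}\cdot\Top_k(\bo).$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tau$ be the $k$-th largest $e_i$, so that $\Top_k(\bo)=k\tau+\sum_i(e_i-\tau)^+$. Let $s_1=(r_1-\tau)^+$. Let $s_2=(r_2-\tau)^+$ in part (a), and $s_2=(r_2-\tau-s_1)^+$ in part (b). In both parts, we can write
$$(e_i-\tau)^+=s_1\ind{i\in H_1}+s_2\ind{i\in H_2}+\xi_i\qquad\text{with }\xi_i\ge0.$$
With $\xi=\sum_i\xi_i$, every set $Q$ of $k$ agents satisfies
\begin{align}
\Top_k(\bo)&=k\tau+s_1|H_1|+s_2|H_2|+\xi,\label{eq:opt}\\
e(Q)&\le k\tau+s_1|Q\cap H_1|+s_2|Q\cap H_2|+\xi.\nonumber
\end{align}
Moreover, since $H_j$ and $U_j$ are disjoint,
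$$|Q\cap H_j|+2|Q\cap U_j|=|Q\cap U_j|+|Q\cap(H_j\cup U_j)|\le\Psi_j|H_j|.$$
In part (a), we have $r_j\le\tau+s_j$ and $|Q\cap U_1|+|Q\cap U_2|\le k+\min\{k,|U_1\cap U_2|\}$. Thus,
$$\sum_{i\in Q}\cost_i(\bw)\le\varphi_k(|U_1\cap U_2|+1)\,k\tau+\Psi_1s_1|H_1|+\Psi_2s_2|H_2|+\xi.$$
In part (b), we have $\cost_i(\bw)\le e_i+2\tau+2s_1+2s_2\ind{i\in U_2}$. Thus,
$$\sum_{i\in Q}\cost_i(\bw)\le3k\tau+s_1(|H_1|+2k)+\Psi_2s_2|H_2|+\xi.$$
Both claims follow by comparing term by term with \eqref{eq:opt}.
\end{proof}

\begin{theorem}\label{thm:top}
For every $n$, $\ell\le\lceil n/6\rceil$ and $k\le n/3$, we have $\rho_k(M_\ell)\le\max\{\varphi_k(\ell),2k/\ell\}$.
\end{theorem}

\begin{proof}
We derive bounds that are valid for all $\ell$ and $k$, and use the restrictions on them only at the end of each case.

\medskip\noindent
{\bf (Case 1).} Let $r_1=d(m_1,o_1)$, and let $H_1$ be the agents of $A$ behind $m_1$ with respect to $o_1$. Then $|H_1|\ge|A|/2\ge n/6$ and $d(o_1,w_1)\le2r_1$. By (O2),
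\begin{equation}\label{eq:first}
d(i,w_1)\le e_i+2r_1\ind{i\notin H_1}\qquad\text{for all }i\in N_1.
\end{equation}
If $N_2=\varnothing$, then Lemma~\ref{lem:charge}(a) with $U_1=A\setminus H_1$ gives ratio at most $3$ for every $k$. So assume that $N_2\ne\varnothing$. The analysis does not depend on how ties are broken, so by reflection we may also assume that $q<w_1$. Let $\delta=d(q,w_1)$ and $r_2=d(z,o_2)$, and let $H_2$ be the agents of $N_2$ behind $z$ with respect to $o_2$. The sets $H_1$ and $H_2$ are disjoint, and $e_i\ge r_j$ for $i\in H_j$. We claim that
\begin{equation}\label{eq:dichotomy}
|H_2|\ge|N_2|/2,\qquad\text{or}\qquad |H_2|\ge\ell\ \text{ and }\ w_1\le z<o_2.
\end{equation}
Recall that $z_\lambda\le z\le z_\mu$. If $z\ge o_2$ or $z=z_\mu$, then $H_2$ contains all agents of $N_2$ weakly on one side of $z_\mu$, and the first alternative holds. Otherwise, $z<z_\mu$ implies that $\lambda=\ell$ and $w_1\le z$, and $z<o_2$ implies that the $\ell$ leftmost agents of $N_2$ are in $H_2$.

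\medskip\noindent
{\bf (Case 1.1): $d(z,w_2)\le r_2$.} By (O2),
\begin{equation}\label{eq:second}
d(i,w_2)\le e_i+2r_2\ind{i\notin H_2}\qquad\text{for all }i\in N_2.
\end{equation}
Assign each agent to one approved facility that determines her cost in $\bw$, and let $U_j$ be the agents assigned to $F_j$ that are not in $H_j$. By \eqref{eq:first} and \eqref{eq:second}, Lemma~\ref{lem:charge}(a) applies, with $U_j\subseteq N_j\setminus H_j$ and $U_1\cap U_2=\varnothing$.

\medskip\noindent
{\bf (Case 1.2): $d(z,w_2)>r_2$.} Here $o_2$ was not available for $F_2$, so $o_2=w_1$. Since $o_1\ne w_1$,
\begin{equation}\label{eq:gap}
\delta\le d(o_1,o_2)\le2r_1.
\end{equation}
Also $z>q$, since otherwise $d(z,w_2)\le d(z,q)<r_2$. We show that there is a set $U_2\subseteq N_2\setminus H_2$ with $|U_2|\le\min\{\ell-1,|H_2|\}$ such that
\begin{equation}\label{eq:conflict}
\cost_i(\bw)\le e_i+\delta+2r_2\ind{i\in U_2}\qquad\text{for all }i\in N_2.
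\end{equation}
As $d(i,w_1)=d(i,o_2)\le e_i$, it suffices to bound $d(i,w_2)$.
\begin{itemize}
\item If $z\le w_1$, then $d(o_2,w_2)\le d(w_1,z)+d(z,q)=\delta$, and we take $U_2=\varnothing$.
\item If $z>w_1$, then $z=z_\lambda$, and we take $U_2=N_2\setminus H_2$. These agents are strictly to the left of $z_\lambda$, so $|U_2|\le\lambda-1\le\min\{\ell-1,|N_2|/2\}$. We have $d(z,w_2)\le d(z,q)=r_2+\delta$. Now \eqref{eq:conflict} follows, because $d(i,z)=d(i,o_2)-r_2$ for $i\in H_2$ and $d(i,z)\le d(i,o_2)+r_2$ for $i\in U_2$.
\end{itemize}
By \eqref{eq:first}, \eqref{eq:gap} and \eqref{eq:conflict}, Lemma~\ref{lem:charge}(a) applies with $U_1=N\setminus H_1$, and $|U_1\cap U_2|\le\ell-1$.

\medskip
In both subcases, \eqref{eq:dichotomy} shows that $\Psi_2\le3$ or $|H_2|\ge\ell$. Therefore, for all $\ell$ and $k$,
\begin{equation}\label{eq:case1}
\Top_k(\bw)\le\max\big\{\varphi_k(\ell),\ \psi_k(|H_1|,n),\ \psi_k(\ell,|N_2|)\big\}\cdot\Top_k(\bo),
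\end{equation}
where the last term is omitted if $|N_2|<\ell$. If $\ell\le\lceil n/6\rceil$, then $|H_1|\ge\ell$, and both $\psi$-terms are at most $2k/\ell$.

\medskip\noindent
{\bf (Case 2).} Now $|B|<n/3<|D|$. Let $r_1=d(m_1,o_1)$, and let $H_1$ be the agents of $N_1$ behind $m_1$ with respect to $o_1$. Then $|H_1|\ge|N_1|/2\ge n/3$. By (O2), $e_i\ge r_1$ for $i\in H_1$, and $d(i,w_1)\le e_i+2r_1$ for $i\in N_1$.

Let $o\in\{o_1,o_2\}$ be farthest from $m_{12}$, and let $r_2=d(m_{12},o)$. Two distinct candidates are within distance $r_2$ of $m_{12}$, so $d(m_{12},w_2)\le r_2$. Hence $d(o_2,w_2)\le2r_2$, and $d(i,w_2)\le e_i+2r_2$ for $i\in N_2$. Let $H_2$ be the agents of $D$ behind $m_{12}$ with respect to $o$, so that $|H_2|\ge|D|/2>n/6$. By (O2), they satisfy $e_i\ge r_2$ and $d(i,w_2)\le e_i$. Lemma~\ref{lem:charge}(b) with $U_2=N_2\setminus H_2$ gives, for all $k$,
\begin{equation}\label{eq:case2}
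\Top_k(\bw)\le\max\big\{3,\ 1+6k/n,\ \psi_k(|H_2|,|N_2|)\big\}\cdot\Top_k(\bo).
\end{equation}
For $k\le n/3$ and $\ell\le\lceil n/6\rceil\le|H_2|$, this factor is at most $\max\{3,2k/\ell\}$.
\end{proof}

\begin{theorem}\label{thm:SC}
For every $n$ and $\ell$, we have $\rho_n(M_\ell)\le\max\{7,n/\ell\}$.
\end{theorem}

\begin{proof}
We keep the notation and the cases of the previous proof, which already covers $N_2=\varnothing$. In (Case 1), both $|N_1|$ and $|A|+|B|$ are at most $2|A|\le4|H_1|$, and $r_j|H_j|\le e(H_j)$.

\medskip\noindent
{\bf (Case 1.1).} If $|H_2|\ge|N_2|/2$, then Lemma~\ref{lem:charge}(a) with $k=n$ gives ratio at most $\max\{3,2|N_1|/|H_1|-1\}\le7$. Otherwise, \eqref{eq:dichotomy} gives $|H_2|\ge\ell$ and $q<w_1\le z<o_2$. Both $q$ and $o_2$ were available for $F_2$, so $w_2\in[q,o_2]$.

Consider an agent $i\in D\setminus H_2$. If $o_1\ne w_1$, then $d(o_1,q)\le2d(o_1,w_1)\le4r_1$. If $o_1=w_1$, then $d(o_1,q)\le d(o_1,o_2)\le2e_i$. Either way,
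$$d(i,w_2)\le\max\{d(i,q),d(i,o_2)\}\le3e_i+4r_1.$$
Averaging this with \eqref{eq:second}, and using \eqref{eq:first}, we get $\cost_i(\bw)\le2e_i+2r_1+r_2$. For all other agents we use \eqref{eq:first} and \eqref{eq:second} directly. Since $2|B|+|D|\le n$, we obtain
\begin{align*}
\SC(\bw)&\le\SC(\bo)+e(D\setminus H_2)+2r_1|N_1\setminus H_1|+r_2\big(2|B\setminus H_2|+|D\setminus H_2|\big)\\
&\le\SC(\bo)+e(D\setminus H_2)+6r_1|H_1|+r_2(n-|H_2|)\\
&\le\SC(\bo)+e(D\setminus H_2)+6e(H_1)+(n/\ell-1)\,e(H_2).
\end{align*}
The three sets in the last line are disjoint, so the ratio is at most $\max\{7,n/\ell\}$.

\medskip\noindent
{\bf (Case 1.2).} By \eqref{eq:gap}, we can replace $\delta$ in \eqref{eq:conflict} by $2r_1$ for $i\in B$, and by $2e_i$ for $i\in D$. Together with \eqref{eq:first} for $A$, and $|U_2|\le|H_2|$, this gives
\begin{align*}
\SC(\bw)&\le\SC(\bo)+2r_1(|A|+|B|-|H_1|)+2e(D)+2r_2|U_2|\\
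&\le\SC(\bo)+6e(H_1)+4e(N_2)\le7\cdot\SC(\bo).
\end{align*}

\noindent
{\bf (Case 2).} Since $|N_2|\le2|D|\le4|H_2|$, the factor in \eqref{eq:case2} is at most $7$ for $k=n$.
\end{proof}

Next, we prove the lower bounds. They use only singleton instances with $|A|=|B|=n/2$. Fix a strategyproof mechanism $M$. We may assume that it returns a solution of cost zero on these instances whenever there is one, since otherwise all its ratios are infinite.

Fix $C$ and the positions of one of the groups $A$ and $B$. The location of the facility approved by the other group $G$ is then a function $f$ of the positions of $G$. We call its image $R$ the {\em range} of $G$. For a partition $(S,T)$ of $G$, possibly with an empty part, let $f_S(x,x')$ be the value of $f$ when $S$ is at $x$ and $T$ is at $x'$.

\begin{lemma}\label{lem:range}
Let $v\in R$.
\begin{itemize}
\item[(a)] If the value of $f$ is $v$, it remains $v$ when agents move to positions whose unique closest point in $R$ is $v$. In particular, the value is $v$ whenever all of $G$ is at such positions.
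\item[(b)] Suppose that $R\subseteq\{u,v,w\}$ with $u<v<w$, and let $x<\frac{u+v}{2}<y<\frac{v+w}{2}<x'$. If $f_S(x,x')\ne u$, then $f_S(x,y)=v$. If $f_S(x,x')\ne w$, then $f_S(y,x')=v$.
\end{itemize}
\end{lemma}

\begin{proof}
Agents are always moved one at a time. In (a), if a move changed the value, the agent who moved would gain by reporting her old position. For the second claim, start from any profile with value $v$.

In (b), by symmetry it suffices to prove the first implication. Pick $y'\in(\frac{u+w}{2},\frac{v+w}{2})$. An agent at $y'$ strictly prefers $v$ to $w$, and $w$ to $u$. Move $T$ from $x'$ to $y'$. The value never becomes $u$, because the agent who just moved would then gain by reporting $x'$. Hence $f_S(x,y')\in\{v,w\}$. Suppose that it is $w$, and move $S$ from $x$ to $y'$. Since $w$ is the unique worst location for an agent at $x$, any change of the value would be a profitable misreport. So the value is still $w$ when all of $G$ is at $y'$, contradicting (a). Thus $f_S(x,y')=v$, and (a) gives $f_S(x,y)=v$.
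\end{proof}

\begin{lemma}\label{lem:contest}
Suppose that $c\in C$ has a unique closest candidate $c'\in C\setminus\{c\}$. Then, for at least one of the two groups, $c$ is in its range when the other group is at $c$.
\end{lemma}

\begin{proof}
When one group is at $c$, the range of the other contains $c'$, since positioning it at $c'$ gives an instance of cost zero. If neither range contained $c$, then by Lemma~\ref{lem:range}(a) both facilities would be placed at $c'$ when all agents are at $c$. This is infeasible.
\end{proof}

The idea of the next proof is to let one group take a location that it barely prefers, and then ask how many members of the other group are needed to hold their facility back. If many are needed, a minority can be made to pay $5$ times the optimum. If few suffice, they keep this power even when everyone else in their group is at a very distant candidate.

\begin{theorem}\label{thm:lower}
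Let $n$ be even. For every strategyproof mechanism $M$, there is $\ell\in[n/2]$ such that, already on singleton instances,
$$\rho_k(M)\ge\varphi_k(\ell)\ \text{ for all }k\le n/2,\qquad\text{and}\qquad\rho_k(M)\ge\psi_k(\ell,n/2)\ \text{ for all }k\le n.$$
\end{theorem}

\begin{proof}
Let $L\ge12$ be an integer, $\varepsilon=1/L$, and $C=\{0,2,6,L\}$. By Lemma~\ref{lem:contest}, after possibly exchanging the names of the groups, $2$ is in the range of $A$ when $B$ is at $2$. By Lemma~\ref{lem:range}(a), $F_1$ is placed at $2$ when $A$ is at $1+\varepsilon$ and $B$ is at $2$.

From now on, keep $A$ at $1+\varepsilon$, and let $f$ and $R$ refer to $B$. Since $F_2$ is not placed at $2$ when all of $B$ is there, Lemma~\ref{lem:range}(a) implies that $R\subseteq\{0,6,L\}$.

\medskip\noindent
{\bf Case (a): $6\notin R$ for some $L$.} Position $B$ at $6$. Each of its agents pays at least $6$, while nobody pays more than $1$ in the solution $(2,6)$. So $\rho_k(M)\ge6$ for all $k\le n/2$. The theorem then holds with $\ell=n/2$, because $\varphi_k(n/2)\le5$ and $\psi_k(n/2,n/2)\le1$.

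\medskip\noindent
{\bf Case (b): $6\in R$ for every $L$.} Let $S\subseteq B$ be a smallest non-empty set with $f_S(1,L)\ne L$, and let $\ell=|S|$. Such a set exists, since $B$ itself qualifies by Lemma~\ref{lem:range}(a). We consider two instances.

In the first, a set $S'\subset B$ of $\ell-1$ agents is at $1$, and the rest of $B$ is at $3+\varepsilon$. Then $F_2$ is placed at $6$. For $\ell=1$ this is Lemma~\ref{lem:range}(a). For $\ell>1$ it is Lemma~\ref{lem:range}(b), since $f_{S'}(1,L)=L\ne0$ by the minimality of $S$. So $\ell-1$ agents pay $5$, and the other agents of $B$ pay $3-\varepsilon$. Nobody pays more than $1+\varepsilon$ in the solution $(0,2)$. Hence,
\begin{equation}\label{eq:near}
\rho_k(M)\ge\frac{\varphi_k(\ell)-\varepsilon}{1+\varepsilon}\qquad\text{for all }k\le n/2.
\end{equation}

In the second, $S$ is at $L/2$, and the rest of $B$ is at $L$. Since $f_S(1,L)\ne L$, Lemma~\ref{lem:range}(b) shows that $F_2$ is again placed at $6$. So $n/2-\ell$ agents pay $L-6$, and $\ell$ agents pay $L/2-6$. The solution $(2,L)$ has social cost at most $\ell L/2+n$. Hence,
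\begin{equation}\label{eq:far}
\rho_k(M)\ge\frac{\psi_k(\ell,n/2)\cdot\ell L/2-6n}{\ell L/2+n}\qquad\text{for all }k\le n.
\end{equation}

The number $\ell\in[n/2]$ may depend on $L$, but some value occurs for infinitely many $L$. Taking the limit of \eqref{eq:near} and \eqref{eq:far} along these $L$ completes the proof.
\end{proof}

We also need a bound that does not depend on $\ell$. For $k=n=4$, it is the result of \citet{kv}, and we use their instance with larger groups.

\begin{theorem}\label{thm:seven}
Let $n$ be a multiple of $4$. Already on singleton instances, every strategyproof mechanism $M$ has $\rho_k(M)\ge\psi_k(n/4,n)$ for all $k\le n$. In particular, $\rho_n(M)\ge7$.
\end{theorem}

\begin{proof}
Let $C=\{-2,0,2+2\varepsilon\}$ for a small $\varepsilon>0$. By Lemma~\ref{lem:contest}, we may assume that $0$ is in the range of $A$ when $B$ is at $0$. Keep $B$ there, and split $A$ into halves $S$ and $T$. The value $f_S(-2,2+2\varepsilon)$ differs from at least one of the two outer candidates. By Lemma~\ref{lem:range}(b), $f_S(-2,-1+\varepsilon)=0$ or $f_S(1,2+2\varepsilon)=0$.

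In the corresponding instance, $F_1$ is at $0$ and $F_2$ is not. So $3n/4$ agents pay at least $2$, and the others pay at least $1-\varepsilon$. Now place $F_2$ at $0$, and $F_1$ at the outer candidate occupied by half of $A$. This has social cost at most $(1+2\varepsilon)n/4$. The bound follows as $\varepsilon\to0$.
\end{proof}

We can now combine the bounds.

\begin{theorem}\label{thm:main}
Let $n$ be a multiple of $4$. For every strategyproof mechanism $M$, there is a positive integer $\ell\le\lceil n/6\rceil$ such that
\begin{align*}
\rho_k(M)&\ge\max\{\varphi_k(\ell),2k/\ell\}\ge\rho_k(M_\ell)\qquad\text{for all }k\le n/3,\\
\rho_n(M)&\ge\max\{7,n/\ell-1\}\ge\rho_n(M_\ell)-1.
\end{align*}
In particular, guarantees $(\beta_k)_{k\le n/3}$ can be achieved simultaneously by a strategyproof mechanism if and only if some such $\ell$ satisfies $\beta_k\ge\max\{\varphi_k(\ell),2k/\ell\}$ for all $k\le n/3$.
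\end{theorem}

\begin{proof}
The inequalities on the right are Theorems~\ref{thm:top} and~\ref{thm:SC}, and $\rho_n(M)\ge7$ by Theorem~\ref{thm:seven}. Let $\ell'$ be the integer given by Theorem~\ref{thm:lower}, let $\ell=\min\{\ell',\lceil n/6\rceil\}$, and let $k\le n/3$. Then $\rho_k(M)\ge\varphi_k(\ell')\ge\varphi_k(\ell)$.

Suppose that $\ell=\ell'$. Since $k\le\lfloor n/3\rfloor=n/2-\lceil n/6\rceil\le n/2-\ell$, we have $\rho_k(M)\ge\psi_k(\ell,n/2)=2k/\ell$. Also, $\rho_n(M)\ge\psi_n(\ell,n/2)=n/\ell-1$.

Otherwise, $\ell'-1\ge\ell\ge n/6\ge k/2$. Then $\rho_k(M)\ge\varphi_k(\ell')\ge4\ge2k/\ell$, and $n/\ell-1<7$.
\end{proof}

The first consequence answers the question of \citet{lv} about the social and the max cost.

\begin{corollary}\label{cor:five}
Let $n$ be even and $k\le n/2$. Every strategyproof mechanism with $\rho_k<5$ has $\rho_n\ge n/k-1$. Moreover, for constants $\alpha$ and $\beta$, there is a strategyproof mechanism with social cost ratio at most $\alpha$ and max cost ratio at most $\beta$ for all $n$ if and only if $\alpha\ge7$ and $\beta\ge5$.
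\end{corollary}

\begin{proof}
In Theorem~\ref{thm:lower}, $\varphi_k(\ell)<5$ forces $\ell\le k$, so $\rho_n\ge n/\ell-1\ge n/k-1$. Taking $k=1$ and $n$ large shows that $\beta\ge5$ is necessary, and Theorem~\ref{thm:seven} shows that $\alpha\ge7$ is necessary. Conversely, take $\ell=\lceil n/6\rceil$. Then $\rho_n(M_\ell)\le7$ by Theorem~\ref{thm:SC}, and $\rho_1(M_\ell)\le5$ for $n\ge3$ by Theorem~\ref{thm:top}. For smaller $n$, the proof of that theorem still applies Lemma~\ref{lem:charge}, all of whose terms are at most $5$ when $k=1$.
\end{proof}

The second consequence concerns each objective on its own.

\begin{corollary}\label{cor:single}
Let $n$ be a multiple of $4$ and $k\le n/3$. The best ratio of a strategyproof mechanism for the top-$k$ cost is $4-1/k$ if $k$ is odd, and $4$ if $k$ is even.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, we must minimize $\max\{\varphi_k(\ell),2k/\ell\}$ over $\ell\le\lceil n/6\rceil$. If $\ell\le k/2$, the second term is at least $4$. If $\ell>k/2$, the first term is at least $3+2\lfloor k/2\rfloor/k$, which is the claimed value. The choice $\ell=\lceil k/2\rceil$ attains it.
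\end{proof}

\section{Singleton instances and the sum-variant}\label{sec:singleton}
On singleton instances, the max- and the sum-variant coincide. Therefore, Theorems~\ref{thm:lower} and~\ref{thm:seven} hold in the sum-variant too. In particular, the ratios $7$ and $3$ that \citet{kvz} obtain separately cannot be obtained by one strategyproof mechanism. For singleton instances, we can also remove both limitations of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:singleton}
Let $n$ be a multiple of $4$, and consider singleton instances in either variant. Guarantees $(\beta_k)_{k\in[n]}$ for the top-$k$ costs can be achieved simultaneously by a strategyproof mechanism if and only if there is $\ell\in[n/4]$ such that
$$\beta_k\ge\max\big\{\varphi_k(\ell),\ \psi_k(\ell,n/2),\ \psi_k(n/4,n)\big\}\qquad\text{for all }k\in[n].$$
\end{theorem}

\begin{proof}
A singleton instance falls in (Case 1) of $M_\ell$, with $|H_1|\ge|A|/2\ge n/4$ and $|N_2|\le n/2$. So $M_\ell$ achieves these guarantees, by \eqref{eq:case1} and the monotonicity of $\psi_k$.

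Conversely, consider a strategyproof mechanism that achieves $(\beta_k)_{k\in[n]}$. Let $\ell'$ be the integer given by Theorem~\ref{thm:lower}, and let $\ell=\min\{\ell',n/4\}$. Theorem~\ref{thm:seven} gives $\beta_k\ge\psi_k(n/4,n)$. For $k\le n/2$, we have $\beta_k\ge\varphi_k(\ell')\ge\varphi_k(\ell)$. For $k>n/2$, we have $\beta_k\ge\psi_k(n/4,n)\ge4\ge\varphi_k(\ell)$. Finally, if $\ell=\ell'$, then $\beta_k\ge\psi_k(\ell,n/2)$ by Theorem~\ref{thm:lower}. Otherwise $\ell=n/4$, and $\psi_k(\ell,n/2)\le3\le\varphi_k(\ell)\le\beta_k$.
\end{proof}

\section{Open problems}\label{sec:open}
For $n$ a multiple of $4$, we determined the deterministic trade-off between all top-$k$ costs on singleton instances, and between those with $k\le n/3$ on general instances. Two gaps remain when some agents approve both facilities. One is the additive $1$ in the social cost ratio. The other is the range $n/3<k<n$, where we do not know whether general instances are harder than singleton ones. It would also be interesting to determine the trade-off between top-$k$ costs for randomized mechanisms, and to find out whether a few integer parameters still describe it when there are three or more facilities.

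\end{document}
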